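\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}[theorem]{Informal Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sle}{\mathrel{\le_{\mathrm{s}}}}
\newcommand{\sge}{\mathrel{\ge_{\mathrm{s}}}}
\DeclareMathOperator{\tr}{tr}

\title{Smoothed Subspace Recovery from a Polynomially Small Fraction\\ of Inliers via Certifiable Anti-Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
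Smoothed analyses of algebraic algorithms rest on anti-concentration: a randomly perturbed point is unlikely to lie near a fixed subspace. We prove an algorithmic form of this principle. For arbitrary base points, a constant-degree sum-of-squares proof certifies that few of the perturbed points lie near \emph{any} subspace of large codimension. For points in the unit ball of $\R^n$ with Gaussian perturbations of length $\rho$, and any constant $c>0$, we obtain the following results.
\begin{itemize}
\item \emph{Robust subspace recovery.} If $\rho k\ge n^{1/2+c}$, a subspace of codimension $k$ can be recovered in polynomial time from any inverse-polynomial fraction $\alpha$ of inliers. The previous algorithm in this model (Bhaskara, Chen, Perreault and Vijayaraghavan, 2019) needs $n^{\Omega((n/k)\log(1/\alpha))}$ points when $k\le n/2$. Our algorithm also finds inliers that lie on an unknown algebraic variety with enough equations.
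\item \emph{Subspace clustering.} Polynomially many subspaces can be recovered from adversarially placed, perturbed points. For constant $\rho$, two of the subspaces may share all but $n^{1/2+c}$ of their dimensions.
\item \emph{Lower bounds.} For subgaussian base points, constant $\rho$ and $k=n^\kappa$, our algorithm uses $\alpha^{-2/\kappa}\cdot\widetilde O(n^2)$ points, and the exponent $2/\kappa$ is matched by a lower bound for low-degree tests. We also show that our certificate does not exist if $\rho$ is allowed to be arbitrarily small.
\end{itemize}
\end{abstract}

\section{Introduction}

Many tasks in unsupervised learning ask for a low-dimensional structure that explains only a small part of the data. The basic example is \emph{robust subspace recovery}. We are given $m$ points in $\R^n$, and an $\alpha$ fraction of them, the inliers, lie on an unknown $d$-dimensional subspace $T$. The goal is to find $T$. Hardt and Moitra~\cite{HM} solved this problem for points in general position when $\alpha>d/n$, and gave evidence of worst-case hardness below that ratio.

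Smoothed analysis~\cite{ST} asks whether such hardness survives a small random perturbation of the input. Bhaskara, Chen, Perreault and Vijayaraghavan~\cite{BCPV} showed that the threshold $d/n$ does not. By looking for linear dependencies among $\ell$th tensor powers, they handle $\alpha\approx(d/n)^\ell$ using $n^\ell$ points. This is polynomial when $\alpha$ and $d/n<1$ are constants. It leaves several natural regimes open:
\begin{itemize}
\item \emph{Rare inliers.} For $d=n/2$ and $\alpha=1/n$, the algorithm needs $n^{\log_2 n}$ points.
\item \emph{Large subspaces.} For $d=n-n^{0.6}$, it needs $\exp(\Omega(n^{0.4}))$ points even if $99\%$ of them are inliers. Linear regression with $n^{0.6}$ responses has this form.
\item \emph{Many subspaces.} If the data lie on polynomially many subspaces, then a typical one holds an inverse-polynomial fraction of the points.
\end{itemize}
This raises the question studied here: \emph{does the ratio $d/n$ really govern the smoothed complexity of subspace recovery?}

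Two kinds of tools are available. The first consists of least singular value bounds and the vector-valued anti-concentration inequality of~\cite{BCPV}. These enter the algorithm through a comparison of dimensions, which gains a factor of $n/d$ per degree however large the perturbation is. The second consists of sum-of-squares certificates for well-behaved distributions~\cite{KKK,RY,BK}. These require properties such as hypercontractivity, which a perturbed worst-case point set need not have. Moreover, known certificates of anti-concentration have degree polynomial in $1/\alpha$. Jia and Vijayaraghavan~\cite{JV} point to $\alpha=1/\mathrm{poly}(n)$ as a challenge for them.

We make two contributions. The first is a constant-degree certificate of vector-valued anti-concentration that holds for every perturbed point set in the unit ball. It gains a factor of $\rho^2k^2/n$ for each constant increase in degree, where $k=n-d$ is the codimension and $\rho$ is the length of the perturbation. The second is a set of algorithms based on this certificate, together with lower bounds. For moderate $\rho$, the algorithms run in polynomial time in all three regimes above.

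\section{Our Results and Techniques}

Throughout, $0<\rho\le1$ and $\sigma=\rho/\sqrt n$. A \emph{$\rho$-perturbation} of a base point $a\in\R^n$ is $a+\sigma g$ with $g\sim N(0,I_n)$. Base points have length at most $1$ and are otherwise arbitrary.

\subsection{Certifiable Anti-Concentration}

Let $V_\ell$ be the space of symmetric tensors of order $\ell$ over $\R^n$, and let $D=\binom{n+\ell-1}{\ell}$ be its dimension. The main technical result of~\cite{BCPV} says that if $x$ is perturbed, then $x^{\otimes\ell}$ has a non-negligible projection on any \emph{fixed} subspace of $V_\ell$ of dimension $\delta D$, with high probability. Our theorem treats all subspaces at once, with a proof that a semidefinite program can find.

\begin{theorem}\label{thm:main}
Fix integers $\ell,j\ge1$. Let $1\le k<D$, $\delta=k/D$, $b=\min(k,D-k)$ and $\lambda\ge\log n$. For a suitable constant $C=C(\ell,j)\ge1$, put
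\begin{equation}\label{eq:N0}
\Lambda=\rho^{4\ell-2}\delta^2n,\qquad N_0=C\cdot\frac{m+\lambda(nb)^j}{\Lambda^j}.
\end{equation}
Let $x_1,\dots,x_m$ be independent $\rho$-perturbations of arbitrary base points. With probability at least $1-e^{-\lambda}-me^{-n/2}$, every orthogonal projector $A$ of rank $k$ on $V_\ell$ satisfies
\[
\#\big\{i:\ \norm{Ax_i^{\otimes\ell}}^2\le\delta\rho^{2\ell}/2\big\}\le N_0,
\]
and this bound has a sum-of-squares proof of degree $4j+4$.
\end{theorem}

Theorem~\ref{thm:formal} gives the precise meaning of the last clause. For $\ell=1$ we have $\Lambda=\rho^2k^2/n$. If $\Lambda\ge n^{\Omega(1)}$, a constant $j$ and polynomially many points make $N_0/m$ smaller than any given inverse polynomial.

\subsubsection{Techniques}

Take $\ell=1$ and $x=a+\sigma g$. The squared distance $x^\top Ax$ from $x$ to the kernel of $A$ can have almost any distribution across the data set, because the adversary chooses the base points. We therefore center each point at its \emph{own} mean, and study
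\[
Z(A)=\E_g[x^\top Ax]-x^\top Ax=a^\top Aa+\sigma^2k-x^\top Ax.
\]
This is a linear function of $A$, and its typical size is $O(\sigma)$ for every $a$. If $x$ lies in the kernel of $A$, then $Z(A)\ge\sigma^2k$, since the adversarial term $a^\top Aa$ is a square. So a bound on the $2j$th moment of $Z$ limits the fraction of such points to about $(\sigma k)^{-2j}$.

The algorithm cannot compute $Z$, since it sees one sample from each base point and never learns $a$. It does not need to. The base points appear only as coefficients in a sum-of-squares proof, and the proof only has to exist. To prove the moment bound, we observe that the Maurey--Pisier proof of Gaussian concentration~\cite{Pisier} can be carried out in this proof system.

The closest earlier argument is that of Bakshi and Kothari~\cite{BK}, who use certified moment bounds for quadratic forms of identically distributed inliers. Deriving such bounds from a functional inequality is an idea of Kothari and Steinhardt~\cite{KS}. Certificates that exploit a hidden perturbation also appear in the refutation of smoothed constraint satisfaction problems~\cite{GKM}.

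\subsection{Robust Subspace Recovery}

We use the model of~\cite{BCPV}. An adversary places all the points. The outliers are then perturbed in $\R^n$, and the inliers are perturbed within $T$. Finally the adversary may add noise.

\begin{itheorem}\label{ithm:rsr}
Let $c,\beta>0$ be constants. Suppose that $T$ has codimension $k$, that $\rho k\ge n^{1/2+c}$, and that $\alpha\ge n^{-\beta}$. Given $m=n^{O(1+(1+\beta)/c)}$ points, a polynomial-time algorithm identifies the inliers with $o(\alpha m)$ errors, even if every point is moved adversarially by up to $\frac13\rho\sqrt{k/n}$. Without adversarial noise, it recovers $T$ exactly. The failure probability is exponentially small.
\end{itheorem}

See Theorem~\ref{thm:rsr} for the formal statement. For $k=\Omega(n)$ the result allows $\rho=n^{-0.49}$, and for constant $\rho$ it allows $d=n-n^{0.51}$. It is also economical in the number of inliers. For constant $\rho$ and $d\le n/2$, the case $j=1$ recovers $T$ with high probability from
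\[
O(d\log n+m/n)
\]
inliers. For $m\le nd$ this is within a logarithmic factor of the $d$ points needed to span $T$. The noise bound is of the natural order: with noise six times larger, the adversary could push almost all outliers onto a second subspace of dimension $d$. The algorithm extends to inliers that satisfy many polynomial equations (Corollary~\ref{cor:variety}).

\paragraph{Techniques and comparisons.}
We solve a relaxation that maximizes the number of points near a subspace of codimension $k$. Its constraints are the basic ones from~\cite{RY,BK}. Theorem~\ref{thm:main} shows that the outliers receive little weight, so the weight must go to the inliers.

The algorithm of~\cite{BCPV} needs $n^{\Omega((n/k)\log(1/\alpha))}$ points for $k\le n/2$, and its noise tolerance is a power of $\rho/m$ that depends on $\ell$. Tyler's estimator has its transition at the ratio $d/n$~\cite{LZ}. Gao, Shan, Srinivas and Vijayaraghavan~\cite{GSSV} give worst-case bicriteria guarantees when most points are inliers. The list-decoding algorithm of~\cite{BK} allows arbitrary outliers and small $\alpha$, but requires the inliers to come from a certifiably hypercontractive distribution that is isotropic on $T$. In our setting the adversary places both the inliers and the outliers before the perturbation.

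Our result does not subsume~\cite{BCPV}, whose algorithm works for every $\rho>0$. In particular, we do not settle the case $d=n/2$, $\alpha=1/n$ for inverse-polynomial $\rho$ below $n^{-1/2}$.

\subsection{Subspace Clustering}

Now the inliers lie on $K$ unknown subspaces of dimension $d$. We measure separation by $\norm{\sin\Theta(T,T')}_F^2$, the sum of the squared sines of the principal angles.

\begin{itheorem}
Suppose that the subspaces have pairwise separation at least $n^{1/2+c}/\rho$, and that each holds an inverse-polynomial fraction of the points. Given polynomially many points in the smoothed model, including outliers, all the subspaces can be recovered exactly in polynomial time.
\end{itheorem}

See Theorem~\ref{thm:cluster}. By comparison, generalized PCA~\cite{VMS} takes time exponential in $K$. Guarantees for convex and thresholding methods~\cite{SC,HB} need small affinity between the subspaces or geometric conditions on the points. The smoothed guarantees of~\cite{CGKMS,BESV} perturb the subspaces as well as the points.

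\subsection{Lower Bounds}

When the base points of the outliers are subgaussian, the gain $\Lambda$ improves to $\rho^2k$, so every codimension $k=n^{\Omega(1)}$ is tractable for constant $\rho$. Here the exponent of $1/\alpha$ in our bound matches a lower bound.

\begin{itheorem}\label{ithm:tight}
Let $k=n^{\kappa}$ with $0<\kappa<1$, let $\alpha=n^{-\beta}$ and $\rho=1/\sqrt2$, and let the base points of the outliers be subgaussian. Then $\widetilde O(n^{2\lfloor\beta/\kappa\rfloor+2})$ points suffice to identify almost all inliers in polynomial time. With $n^{2\beta/\kappa-\Omega(1)}$ points, polynomials of degree $n^{\Omega(1)}$ cannot detect that there are any inliers.
\end{itheorem}

The two exponents differ by at most $2$, and they meet as $\beta/\kappa$ approaches an integer from below. Low-degree lower bounds are only evidence of hardness, and they can fail, including for subspace recovery with $d=O(1)$~\cite{JV}.

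Our second lower bound shows that some restriction on $\rho$ is necessary in Theorem~\ref{thm:main}. For $d=n/2$ and sufficiently small $\rho$, our relaxation needs about $n^{\frac12\log_2(1/\alpha)}$ points to rule out an $\alpha$ fraction of inliers, even at degree $n^{\Omega(1)}$ (Theorem~\ref{thm:tiny}). This is the exponent of~\cite{BCPV} up to a factor of two. So the improvement comes from the size of the perturbation, and not merely from genericity.

\section{Preliminaries}

We assume that $n$ is large. The letter $C$ denotes constants that depend only on $\ell$ and $j$, unless stated otherwise. We write $\Pi_E$ for the projector onto a subspace $E$, and $\preceq$ for the positive semidefinite order. A \emph{$\rho$-perturbation within $E$} adds a vector with law $N(0,\rho^2\Pi_E/\dim E)$.

\paragraph{Sum-of-squares proofs.}
Fix polynomial equations $h_1=0,h_2=0,\dots$. We write $p\sle q$ if $q-p$ is a sum of squares plus a sum of polynomial multiples of the $h_i$. We write $p\equiv q$ if no squares are needed. The degree of the proof is the largest degree of a term in this expression.

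A \emph{pseudo-expectation} of degree $t$ is a linear functional $\pE$ on polynomials of degree at most $t$ that satisfies $\pE1=1$, is nonnegative on squares, and vanishes on multiples of the $h_i$. It respects every proof of degree at most $t$. For constant $t$, optimizing over pseudo-expectations is a semidefinite program of polynomial size. As is customary, we treat solutions of these programs and rank computations as exact.

We use three elementary rules.
\begin{enumerate}
\item[(S1)] Inequalities $p\sge0$ can be added, averaged and multiplied. Degrees add under multiplication. In particular, $0\sle p\sle q$ implies $p^j\sle q^j$.
\item[(S2)] Nonnegative binary forms are sums of squares. Hence
\[
(p+q)^{2j}\sle2^{2j-1}(p^{2j}+q^{2j}),\qquad p^{2j}-q^{2j}\sge2jq^{2j-1}(p-q).
\]
For a random polynomial $p$, setting $q=\E p$ and averaging gives Jensen's inequality $(\E p)^{2j}\sle\E p^{2j}$.
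\item[(S3)] Let $A$ be a symmetric matrix of variables with $A^2=A$ and $\tr A=k$. Then $\norm{A}_F^2\equiv k$, and $v^\top Av\equiv\norm{Av}^2\sle\norm{v}^2$ for every fixed vector $v$. Consequently $\ip{A,M}\sge0$ for every fixed $M\succeq0$. These proofs have degree $2$.
\end{enumerate}

\paragraph{Probabilistic tools.}
We use the following known results.

\begin{lemma}[Matrix Chernoff bound~\cite{Tropp}]\label{lem:chernoff}
Let $Y_i$ be independent positive semidefinite $q\times q$ matrices with $\norm{Y_i}\le1/t$ and $\sum_i\E Y_i\preceq I$. Then $\sum_iY_i\preceq3I$ with probability at least $1-qe^{-t}$.
\end{lemma}

\begin{lemma}[\cite{DHPT}]\label{lem:dhpt}
If a random vector $x$ satisfies $\E e^{\ip{x,v}}\le e^{s\norm{v}^2/2}$ for all $v$, then $(C_0js)^j\norm{v}^{2j}-\E\ip{x,v}^{2j}$ is a sum of squares in $v$. Here $C_0$ is an absolute constant.
\end{lemma}

\begin{lemma}[\cite{DS}]\label{lem:ds}
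A standard Gaussian $p\times d$ matrix with $p\ge d$ has least singular value at least $\sqrt p-\sqrt d-u$, except with probability $e^{-u^2/2}$.
\end{lemma}

We also use Gaussian hypercontractivity: a polynomial $f$ of degree $t$ satisfies $\norm{f}_p\le(p-1)^{t/2}\norm{f}_2$ for $p\ge2$. We call base points \emph{subgaussian} if they are independent random vectors in the unit ball with $\E e^{\ip{a,v}}\le e^{B\norm{v}^2/(2n)}$ for all $v$, where $B$ is a constant. In that case $C$ may also depend on $B$.

\section{Certificates for Perturbed Point Sets}

In this section we prove Theorem~\ref{thm:main}. Write $\phi(x)=x^{\otimes\ell}\in V_\ell$. The variables are a symmetric matrix $A$ acting on $V_\ell$ and selectors $w_1,\dots,w_m$, subject to
\begin{equation}\label{eq:axioms}
A^2=A,\qquad\tr A=k,\qquad w_i^2=w_i.
\end{equation}
For a symmetric matrix $P$, put $f_i(P)=\phi(x_i)^\top P\phi(x_i)$.

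\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
In the setting of Theorem~\ref{thm:main}, the following holds with probability at least $1-e^{-\lambda}-me^{-n/2}$. Suppose a system of equations contains~\eqref{eq:axioms} and proves $w_if_i(A)\sle\frac12\delta\rho^{2\ell}w_i$ in degree $4$ for every $i$. Then it proves $\sum_iw_i\sle N_0$ in degree $4j+4$.

If $\ell=1$ and the base points are subgaussian, the same holds with
\begin{equation}\label{eq:N0sub}
N_0=C\cdot\frac{m+\lambda n^{2j}}{(\rho^2k)^j}.
\end{equation}
\end{theorem}

The main ingredient is a concentration statement. For later use, we let $x_i$ be a $\rho$-perturbation of $a_i$ within a subspace $E$ of dimension $r$, and set $\sigma_E=\rho/\sqrt r$. Define
\[
\Xi_i=\E\big[\phi(x_i)\phi(x_i)^\top\mid a_i\big]-\phi(x_i)\phi(x_i)^\top,\qquad Z_i(P)=\ip{\Xi_i,P}=\E[f_i(P)\mid a_i]-f_i(P).
\]

\begin{proposition}\label{prop:conc}
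With probability at least $1-e^{-\lambda}-me^{-r/2}$, the equations $A^2=A$ and $\tr A=k$ prove in degree $2j$ that
\[
\sum_{i=1}^mZ_i(A)^{2j}\sle C\sigma_E^{2j}\big(m+\lambda(rb)^j\big).
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:conc}}

We first bound the expected contribution of one point.

\begin{lemma}\label{lem:pisier}
Let $F(g)$ be a polynomial in $g\sim N(0,I_r)$ whose coefficients are affine functions of the variables. Then, in degree $2j$,
\[
\E(F-\E F)^{2j}\sle(\pi/2)^{2j}(2j-1)!!\ \E\norm{\nabla_gF}^{2j}.
\]
\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$, and let $\theta$ be uniform on $[0,\pi/2]$. Put $g_\theta=g\sin\theta+g'\cos\theta$ and $\dot g_\theta=g\cos\theta-g'\sin\theta$. The fundamental theorem of calculus gives
\[
F(g)-\E F=\E_{g',\theta}\Big[\frac\pi2\ip{\nabla F(g_\theta),\dot g_\theta}\Big].
\]
Apply Jensen's inequality from (S2), and average over $g$. For each $\theta$, the vectors $g_\theta$ and $\dot g_\theta$ are independent standard Gaussians. The polynomial identity $\E\ip{v,\dot g_\theta}^{2j}=(2j-1)!!\norm{v}^{2j}$ completes the proof.
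\end{proof}

\begin{lemma}\label{lem:one}
For $P\in\{A,\,I-A,\,I\}$ we have $\E Z_i(P)^{2j}\sle C\sigma_E^{2j}$. If $\ell=1$, we also have $\E Z_i(A)^{2j}\sle C\sigma_E^{2j}\,\E\norm{Ax_i}^{2j}$.
\end{lemma}

\begin{proof}
Condition on $a_i$, and write $x_i=a_i+\sigma_EUg$, where the columns of $U$ are an orthonormal basis of $E$. The Jacobian $J$ of $\phi$ at $x_i$ has norm at most $\ell\norm{x_i}^{\ell-1}$, and $\nabla_gf_i(P)=2\sigma_EU^\top J^\top P\phi(x_i)$. Since $P^2=P$, rule (S3) gives
\[
\norm{\nabla_gf_i(P)}^2\sle4\ell^2\sigma_E^2\norm{x_i}^{2\ell-2}\norm{P\phi(x_i)}^2\sle4\ell^2\sigma_E^2\norm{x_i}^{4\ell-2}.
\]
Take $j$th powers and apply Lemma~\ref{lem:pisier}. Each fixed moment of $\norm{x_i}$ is bounded by a constant, which proves the first claim. The middle expression gives the second.
\end{proof}

Next we pass from expectations to the sample.

\begin{lemma}\label{lem:sample}
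With probability at least $1-e^{-\lambda}-me^{-r/2}$, the following hold, where $P$ is an unconstrained symmetric matrix of variables:
\begin{align}
\sum_iZ_i(P)^{2j}&\sle3\sum_i\E Z_i(P)^{2j}+C\lambda\rho^{2j}\norm{P}_F^{2j},\label{eq:sample}\\
\sum_iZ_i(I)^{2j}&\le3\sum_i\E Z_i(I)^{2j}+C\lambda\rho^{2j}.\label{eq:scalar}
\end{align}
On this event $\norm{x_i-a_i}\le2\rho$ for all $i$. The base points may be fixed, or independent and random.
\end{lemma}

\begin{proof}
The event $G_i=\{\norm{x_i-a_i}\le2\rho\}$ fails with probability at most $e^{-r/2}$. By telescoping, both $\norm{x_i^{\otimes2\ell}-a_i^{\otimes2\ell}}$ and $\big|\norm{x_i}^{2\ell}-\norm{a_i}^{2\ell}\big|$ are at most
\[
2\ell\,\norm{x_i-a_i}\,(1+\norm{x_i-a_i})^{2\ell-1}.
\]
This quantity is $O(\rho)$ on $G_i$, and its expectation is $O(\rho)$. Hence on $G_i$ we have $\norm{\Xi_i}_F\le R$ and $|\tr\Xi_i|\le R$, where $R=C\rho$.

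Let $z_i$ be the vector $\mathbf 1_{G_i}\Xi_i^{\otimes j}$, which has dimension $D^{2j}$. Put
\[
t=\lambda+\log(2D^{2j})\le C\lambda,\qquad M=\sum_i\E z_iz_i^\top+tR^{2j}I.
\]
The matrices $M^{-1/2}z_iz_i^\top M^{-1/2}$ satisfy the hypotheses of Lemma~\ref{lem:chernoff}. So $\sum_iz_iz_i^\top\preceq3M$, except with probability $e^{-\lambda}/2$. Dropping the indicators inside the expectations only increases $M$. A positive semidefinite quadratic form evaluated at $P^{\otimes j}$ is a sum of squares. Thus~\eqref{eq:sample} follows when all the $G_i$ hold. The same argument for the scalars $\mathbf 1_{G_i}(\tr\Xi_i)^j$ gives~\eqref{eq:scalar}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Recall that $\rho^2=r\sigma_E^2$. If $b=k$, substitute $P=A$ in~\eqref{eq:sample}, and use Lemma~\ref{lem:one} and $\norm{A}_F^2\equiv k$. If $b=D-k$, write $Z_i(A)=Z_i(I)-Z_i(I-A)$ and apply (S2). The two resulting sums are bounded by~\eqref{eq:scalar}, \eqref{eq:sample} and Lemma~\ref{lem:one}, since $\norm{I-A}_F^2\equiv b$.
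\end{proof}

\subsection{Proof of Theorem~\ref{thm:formal}}

We need a version of Markov's inequality in which the threshold may depend on the variables.

\begin{lemma}\label{lem:markov}
Let $Z$ and $\theta$ be affine in the variables. Suppose that $w^2=w$, that $\theta\sge0$ in degree $2$, and that $w(Z-\theta)\sge0$ in degree $4$. Then $w\theta^{2j}\sle Z^{2j}$ in degree $4j+2$.
\end{lemma}

\begin{proof}
We have $(1-w)Z^{2j}\equiv((1-w)Z^j)^2$. Also $w(Z^{2j}-\theta^{2j})\sge2j\theta^{2j-1}w(Z-\theta)\sge0$, by (S2) and (S1). Add the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Take $E=\R^n$. For $S\in V_\ell$, the degree-$\ell$ Hermite component of $g\mapsto\ip{S,(a_i+\sigma g)^{\otimes\ell}}$ has squared norm $\ell!\,\sigma^{2\ell}\norm{S}^2$. Therefore $\E[\phi(x_i)\phi(x_i)^\top\mid a_i]\succeq\ell!\,\sigma^{2\ell}I$ on $V_\ell$. By (S3) and $D\ge n^\ell/\ell!$,
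\[
\E[f_i(A)\mid a_i]\sge\ell!\,\sigma^{2\ell}k\ge\delta\rho^{2\ell}.
\]
Put $\theta=\delta\rho^{2\ell}/2$. The hypothesis now gives $w_i(Z_i(A)-\theta)\sge0$. By Lemma~\ref{lem:markov} and Proposition~\ref{prop:conc},
\[
\sum_iw_i\sle\theta^{-2j}\sum_iZ_i(A)^{2j}\sle C(\sigma/\theta)^{2j}\big(m+\lambda(nb)^j\big).
\]
Since $(\sigma/\theta)^2=4/\Lambda$, this proves~\eqref{eq:N0}.

In the subgaussian case, $x_i$ satisfies Lemma~\ref{lem:dhpt} with $s=(B+1)/n$. For an independent vector $\gamma\sim N(0,I_n)$,
\[
(2j-1)!!\,\E\norm{Ax_i}^{2j}=\E\ip{x_i,A\gamma}^{2j}\sle Cn^{-j}\,\E\norm{A\gamma}^{2j}\equiv Cn^{-j}\,\E(\gamma^\top A\gamma)^j.
\]
By Wick's formula, the last expectation is a sum of $(2j-1)!!$ products, each with at most $j$ factors of the form $\tr A^p\equiv k$. So Lemma~\ref{lem:one} gives $\E Z_i(A)^{2j}\sle C(\sigma^2k/n)^j$. Insert this in~\eqref{eq:sample} with $P=A$, and divide by $\theta^{2j}=(\sigma^2k/2)^{2j}$ to get~\eqref{eq:N0sub}.
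\end{proof}

\section{Robust Subspace Recovery}

\subsection{Input model}

\begin{enumerate}
\item An adversary chooses a subspace $T$ of dimension $d=n-k$, and base points $a_1,\dots,a_m$ in the unit ball. A set $I_{in}$ of $N=\alpha m$ of these points lies in $T$.
\item Each inlier is $\rho$-perturbed within $T$, and each outlier within $\R^n$. Call the results $x_i$.
\item The adversary sees the $x_i$ and outputs points $y_i$ with $\norm{y_i-x_i}\le\eps$.
\end{enumerate}
The algorithm receives the $y_i$, $d$ and $\eps$. This model contains that of~\cite{BCPV}, where the total noise over all points is bounded.

\subsection{Our result}

\begin{theorem}\label{thm:rsr}
Fix $j\ge1$, and let $\lambda\ge\log n$ and $\eps\le\sigma\sqrt k/3$. Put $b=\min(d,k)$ and
\[
N_0=C\big(m+\lambda(nb)^j\big)\Big(\frac n{\rho^2k^2}\Big)^j.
\]
There is an algorithm with running time $(mn)^{O(j)}$ for which the following hold with probability at least $1-2e^{-\lambda}-me^{-n/2}$.
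\begin{enumerate}
\item[(a)] It outputs a set $\widehat I$ that contains at most $2N_0$ outliers and misses at most $2N_0$ inliers.
\item[(b)] If $\eps=0$ and $N\ge8nN_0/k$, it outputs $T$ exactly.
\item[(c)] If $N\ge400N_0$, it outputs a $d$-dimensional subspace $\widehat T$ with
\[
\norm{\sin\Theta(T,\widehat T)}_F^2\le\zeta^2:=\frac{64d}{\rho^2}\Big(\eps^2+\frac{16N_0}N\Big).
\]
\end{enumerate}
If the base points of the outliers are subgaussian, the same holds with $N_0$ as in~\eqref{eq:N0sub}.
\end{theorem}

To deduce Informal Theorem~\ref{ithm:rsr}, take $j=\lceil(\beta+2)/(2c)\rceil$, $\lambda=n$ and $m=n^{2j+1}$. Then $N_0=O(N/n^2)$. For the upper bound in Informal Theorem~\ref{ithm:tight}, use~\eqref{eq:N0sub} with $j=\lfloor\beta/\kappa\rfloor+1$, $\lambda=\log n$ and $m=\lceil\lambda n^{2j}\rceil$. Then $N_0=O(m/k^j)=o(N)$.

\paragraph{Algorithm.}
\begin{enumerate}
\item With additional variables $u_i$, find a pseudo-expectation of degree $4j+4$ that maximizes $\pE\sum_iw_i$ subject to
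\begin{equation}\label{eq:program}
A^2=A,\quad\tr A=k,\quad w_i^2=w_i,\quad u_i^2=w_i(\eps^2-y_i^\top Ay_i).
\end{equation}
\item Let $\widehat I=\{i:\pE w_i\ge1/2\}$. Let $\widehat T$ be the best-fitting $d$-dimensional subspace for $\{y_i\}_{i\in\widehat I}$ in least squares.
\item If $\eps=0$, split $\widehat I$ into batches of size $d+b$, ignoring the remainder. Find a linearly dependent batch. Return the span of those of its points that lie in the span of the others.
\end{enumerate}
The last step is the dependency test of~\cite{HM}, applied after the first two steps have made the inliers abundant. For part (c), we need to know that every large set of inliers spans $T$ robustly.

\begin{lemma}\label{lem:span}
Suppose $N\ge400d$. With probability at least $1-e^{-N/10}$, every $J\subseteq I_{in}$ with $|J|\ge0.99N$ satisfies $\sum_{i\in J}x_ix_i^\top\succeq\frac{\rho^2N}{16d}\Pi_T$.
\end{lemma}

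\begin{proof}
Fix $J$ and use coordinates on $T$. The matrix with rows $x_i$, $i\in J$, equals $M+(\rho/\sqrt d)G$, where $M$ is fixed and $G$ is standard Gaussian. Project its columns onto the orthogonal complement of the column space of $M$. This leaves $\rho/\sqrt d$ times a standard Gaussian matrix with at least $0.98N$ rows. By Lemma~\ref{lem:ds} with $u=0.6\sqrt N$, that matrix has least singular value at least $\sqrt N/4$, except with probability $e^{-0.18N}$. There are at most $e^{0.06N}$ choices of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rsr}]
Both formulas for $N_0$ give $N_0\ge\lambda d$, which we use below.

(a) For every outlier $i$, the equations~\eqref{eq:program} give, in degree $4$,
\[
w_ix_i^\top Ax_i\sle2w_iy_i^\top Ay_i+2w_i\norm{x_i-y_i}^2\sle4\eps^2w_i\sle\tfrac12\sigma^2k\,w_i.
\]
Apply Theorem~\ref{thm:formal} with $\ell=1$ to the outliers. It gives $\sum_{i\notin I_{in}}\pE w_i\le N_0$. The choice $A=I-\Pi_T$, $w=\mathbf 1_{I_{in}}$ extends to a solution of~\eqref{eq:program}, so $\sum_i\pE w_i\ge N$. Hence $\sum_{i\in I_{in}}(1-\pE w_i)\le N_0$. Since $0\le\pE w_i\le1$, both claims follow.

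(b) Almost surely, any set of at most $n$ points with at most $d$ inliers is linearly independent, and any $k$ or fewer outliers are independent modulo $T$. So a batch is dependent exactly when it has fewer than $b$ outliers. In such a batch, the points in the span of the others are exactly the inliers, and they span $T$.

If no batch were dependent, there would be at most $2N_0/b$ batches. Using $N_0\ge b$ and $2\le(d+b)/b\le2n/k$, we would get
\[
N\le|\widehat I|+2N_0<(d+b)\Big(\frac{2N_0}b+1\Big)+2N_0\le\frac{4(d+b)N_0}b\le\frac{8nN_0}k,
\]
a contradiction.

(c) Let $\widehat A=I-\Pi_{\widehat T}$. Every outlier has $\norm{y_i}\le4$ on the event of Lemma~\ref{lem:sample}. Comparing $\widehat T$ with $T$ gives
\begin{equation}\label{eq:fit}
\sum_{i\in\widehat I}\norm{\widehat Ay_i}^2\le N\eps^2+32N_0.
\end{equation}
The set $J=\widehat I\cap I_{in}$ has at least $0.995N$ elements. Lemma~\ref{lem:span} applies, and its failure probability is at most $e^{-\lambda}$. It gives
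\[
\frac{\rho^2N}{16d}\tr(\widehat A\Pi_T)\le\sum_{i\in J}\norm{\widehat Ax_i}^2\le4N\eps^2+64N_0.
\]
Finally, $\tr(\widehat A\Pi_T)=\norm{\sin\Theta(T,\widehat T)}_F^2$.
\end{proof}

\begin{remark}
If $\rho$ is known and $\zeta\le\sigma\sqrt k/50$, a second pass makes the error proportional to $\eps$. Discard the points of $\widehat I$ at distance more than $\sigma\sqrt k/2$ from $\widehat T$, and refit. By Anderson's inequality and the $\chi^2$ tail bound, every outlier $x_i$ is at distance at least $0.9\sigma\sqrt k$ from $T$, except with probability $me^{-k/200}$. Then $\norm{\widehat Ay_i}\ge0.9\sigma\sqrt k-3\zeta-\eps>\sigma\sqrt k/2$, so all outliers are discarded. By~\eqref{eq:fit}, fewer than $N/200$ points are discarded in total. The proof of (c) now gives error at most $8\eps\sqrt d/\rho$ in Frobenius norm.
\end{remark}

\subsection{Inliers on an algebraic variety}

Part (a) did not use the perturbation of the inliers. It extends directly to nonlinear structure.

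\begin{corollary}\label{cor:variety}
Let the outliers be $\rho$-perturbations of arbitrary base points. Let the inliers be arbitrary common zeros of an unknown $k$-dimensional space of forms of degree $\ell$. Define $N_0$ by~\eqref{eq:N0}. With probability at least $1-e^{-\lambda}-me^{-n/2}$, an algorithm with running time $(mD)^{O(j)}$ misclassifies at most $4N_0$ points.
\end{corollary}

\begin{proof}
Run steps 1 and 2 on the vectors $\phi(y_i)\in V_\ell$ with $\eps=0$. The projector onto the space of forms gives a solution that selects all inliers. The equations imply $w_if_i(A)\sle0$, so Theorem~\ref{thm:formal} applies to the outliers. Conclude as in part (a).
\end{proof}

For constant $\rho$ and $\ell$, this handles any inverse-polynomial fraction of inliers once $k\ge n^{-1/2+c}D$.

\section{Subspace Clustering}

The adversary now chooses subspaces $T_1,\dots,T_K$ of dimension $d=n-k$, where $K\ge2$. It splits the base points into classes $I_0,I_1,\dots,I_K$. For $s\ge1$, the points of $I_s$ lie in $T_s$ and are $\rho$-perturbed within $T_s$. The outliers $I_0$ are $\rho$-perturbed within $T_0=\R^n$. There is no adversarial noise.

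\begin{theorem}\label{thm:cluster}
Fix $j\ge1$ and let $\lambda\ge\log n$. Suppose that $\norm{\sin\Theta(T_s,T_{s'})}_F^2\ge\Delta>0$ for distinct $s,s'\ge1$. Put $b=\min(d,k)$ and
\[
N_1=C\big(m+\lambda(nb)^j\big)\Big(\frac n{\rho^2\Delta^2}\Big)^j.
\]
Suppose that $|I_s|\ge N$ for all $s\ge1$, where $N\ge4d(K+1)N_1$ is a given integer. With probability at least $1-(K+1)e^{-\lambda}-me^{-d/2}$ over the perturbation, a randomized algorithm finds $T_1,\dots,T_K$ exactly in expected time $(mn)^{O(j)}$.
\end{theorem}

We use the system~\eqref{eq:program} with $\eps=0$ and the extra equation $\sum_iw_i=N$. Let $W_s=\sum_{i\in I_s}w_i$. The key step is that the relaxation cannot select many points from two classes at once.

\begin{lemma}\label{lem:pairs}
With the probability above, $W_sW_{s'}\sle\frac12N_1(W_s+W_{s'})$ in degree $4j+4$ whenever $s\ne s'$ or $s=s'=0$.
\end{lemma}

\begin{proof}
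Put $t_s=\tr(A\Pi_{T_s})\sge0$ and $\sigma_s=\rho/\sqrt{\dim T_s}\ge\sigma$. For $i\in I_s$ we have $\E f_i(A)=a_i^\top Aa_i+\sigma_s^2t_s$ and $w_if_i(A)\sle0$. Apply Lemma~\ref{lem:markov} with $\theta=\sigma_s^2t_s$, and Proposition~\ref{prop:conc} with $E=T_s$. For every $s\ge0$ we obtain
\begin{equation}\label{eq:class}
W_st_s^{2j}\sle Q:=C\sigma^{-2j}\big(m+\lambda(nb)^j\big).
\end{equation}

For $s\ge1$ let $A_s=I-\Pi_{T_s}$, so that $\norm{A-A_s}_F^2\equiv2t_s$. For distinct $s,s'\ge1$,
\[
2\Delta\le\norm{A_s-A_{s'}}_F^2\sle2\norm{A-A_s}_F^2+2\norm{A-A_{s'}}_F^2\equiv4(t_s+t_{s'}).
\]
The conclusion $t_s+t_{s'}\sge\Delta/2$ also holds if either index is $0$, since $t_0\equiv k\ge\Delta$. By (S1) and (S2),
\[
1\sle\tfrac12(4/\Delta)^{2j}\big(t_s^{2j}+t_{s'}^{2j}\big).
\]
Multiply by $W_sW_{s'}$ and use~\eqref{eq:class}. This proves the lemma with $N_1=(4/\Delta)^{2j}Q$.
\end{proof}

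\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
The system is feasible, since we may select $N$ points of one class. Compute a pseudo-expectation, and put $p(i,i')=\pE[w_iw_{i'}]/N^2$. This is a probability distribution on pairs. Its first marginal is $\pE w_i/N$, and all its conditional probabilities $p(i'\mid i)$ are at most $1/N$.

Call a pair \emph{bad} unless both points belong to the same class $I_s$ with $s\ge1$. Summing Lemma~\ref{lem:pairs} over pairs of classes shows that bad pairs have probability at most $(K+1)N_1/N\le1/(4d)$.

Draw $i_0$ from the marginal, and draw $i_1,\dots,i_d$ independently from $p(\cdot\mid i_0)$. Some pair $(i_0,i_q)$ is bad with probability at most $1/4$. Since $\Delta\le b$, we have $N_1\ge n$. So two of the indices coincide with probability at most $d(d+1)/(2N)\le1/4$. With probability at least $1/2$, we therefore get $d+1$ distinct points of one class $I_s$ with $s\ge1$.

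Success can be checked. Almost surely, any $d$ of the points are independent, and $d+1$ distinct points are dependent exactly when they lie in a single class $I_s$ with $s\ge1$. In that case they span $T_s$. We resample until this happens, output $T_s$, and delete the points on it, which almost surely are exactly $I_s$. The proof of Lemma~\ref{lem:pairs} remains valid for the other classes, so we repeat until all $K$ subspaces are found.
\end{proof}

\section{Lower Bounds}

\subsection{The number of points}

For distributions $\mathcal P$ and $\mathcal Q$ on $m$-tuples of points, the degree-$L$ advantage~\cite{KWB} is
\[
\mathrm{Adv}_L=\sup_{\deg f\le L}\frac{\E_{\mathcal P}f}{\sqrt{\E_{\mathcal Q}f^2}}.
\]
It is always at least $1$. A value of $1+o(1)$ means that no such polynomial separates the two means by a constant number of standard deviations under $\mathcal Q$. We let $\mathcal Q$ consist of $m$ independent samples from $N(0,I/n)$.

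\begin{theorem}\label{thm:lowdeg}
Fix $\kappa\in(0,1]$ and $\beta,\eta>0$. There is $c>0$ with the following property. Let $k=n^{\kappa+o(1)}\le n/2$, $\alpha=n^{-\beta}$ and $m\le n^{2\beta/\kappa-\eta}$. There is a distribution $\mathcal P$ on noiseless smoothed instances with codimension $k$ and $\rho=1/\sqrt2$, in which each point is an inlier with probability $\alpha$, such that
\[
\mathrm{Adv}_L=1+o(1)\qquad\text{for all }L\le\min\{n^c,\ n/(36k)\}.
\]
All base points lie in the unit ball with probability $1-e^{-\Omega(n)}$. Given this event and the hidden parameter of $\mathcal P$, the base points of the outliers are subgaussian.
\end{theorem}

The outliers will cancel the low-order moments of the inliers, as in the moment-matching constructions of~\cite{DKS}. Let $B_0$ be diagonal, with $k$ entries $-1$, $k$ entries $+1$, and all other entries $0$. The hidden parameter is $B=OB_0O^\top$, where $O$ is a uniformly random orthogonal matrix.

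\begin{lemma}\label{lem:haar}
For independent copies $B,B'$ and every integer $q\ge1$, we have $\E|\ip{B,B'}|^q\le(18qk/n)^q$.
\end{lemma}

\begin{proof}
Write a standard Gaussian $n\times n$ matrix as $\Gamma=OS$, where $S=(\Gamma^\top\Gamma)^{1/2}$ is independent of $O$. The map $X\mapsto\E[SXS]$ on symmetric matrices is self-adjoint, commutes with orthogonal conjugation, and sends $I$ to $nI$. Traceless symmetric matrices form an irreducible representation, so the map acts on them as a scalar $\mu$. Computing the trace of the map gives
\[
\mu\Big(\frac{n(n+1)}2-1\Big)+n=\frac{\E(\tr S)^2+n^2}2.
\]
We have $\E\tr S^2=n^2$ and $\E\tr S^4=n^2(2n+1)$. H\"older's inequality gives $(\E\tr S)^2\ge n^4/(2n+1)$, and hence $\mu\ge n/6$.

Let $Y=\ip{B_0,\Gamma B_0\Gamma^\top}=\sum_{u,v}(B_0)_{uu}(B_0)_{vv}\Gamma_{uv}^2$. It has mean $0$ and variance $8k^2$, so $\norm{Y}_q\le3qk$ by hypercontractivity. Also $\E[Y\mid O]=\mu\ip{B_0,OB_0O^\top}$, which has the law of $\mu\ip{B,B'}$. Jensen's inequality completes the proof.
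\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
Multiply all points by $\sqrt n$, so that $\mathcal Q$ is standard Gaussian. Norms and densities below refer to the standard Gaussian measure.

\emph{The inliers.} They have law $N(0,I+B)$, which is supported on a subspace $T$ of codimension $k$. Since $I+B\succeq\frac n{2d}\Pi_T$, they are $\rho$-perturbations within $T$ of Gaussian base points.

Let $\mathrm{He}_{2i}$ be the Hermite tensor of order $2i$, and put $h_i=\ip{B^{\otimes i},\mathrm{He}_{2i}}/(2^ii!)$. Under the inlier law, $\E e^{\ip{v,x}-\norm{v}^2/2}=e^{v^\top Bv/2}$. Comparing coefficients shows that this law acts on polynomials as the formal density $1+\sum_{i\ge1}h_i$. The linear map taking $B^{\otimes i}$ to $h_i$ has squared norm $(2i)!/(4^ii!^2)\le1$. In particular $\norm{h_i}_2^2\le(2k)^i$.

\emph{The outliers.} Put $t=\lceil2\beta/\kappa\rceil-1$ and
\[
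\psi=-\frac\alpha{1-\alpha}\sum_{i=1}^t2^ih_i.
\]
Since $\kappa t<2\beta$, we have $\norm{\psi}_2\le n^{-2c_1}$ for a constant $c_1>0$. For $p=n^{c_1/(t+1)}$, hypercontractivity gives $\norm{\psi}_p\le1/8$. Let $\bar\psi$ be $\psi$ clipped to $[-\frac12,\frac12]$. Then
\[
\norm{\bar\psi-\psi}_2^2\le2^{p-2}\norm{\psi}_p^p\le4^{-p}.
\]
An outlier is $(y+g)/\sqrt2$, where $g$ is standard Gaussian and $y$ has density $1+\bar\psi-\E\bar\psi$. This density is even and takes values in $[0,2]$, so $y$ is centered and subgaussian. After scaling back, all base points have length between $1/2$ and $1$, except with probability $e^{-\Omega(n)}$. Conditioning on the unit ball keeps the density even and bounded.

The passage from $y$ to $(y+g)/\sqrt2$ multiplies the degree-$2i$ Hermite component of the density by $2^{-i}$. So, given $B$, the law of one point acts on polynomials of degree at most $L$ as
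\[
1+\alpha H_B+R_B,\qquad H_B=\sum_{t<i\le L/2}h_i,\qquad\E R_B=0,\quad\norm{R_B}_2\le2^{-p}.
\]

\emph{The advantage.} $\mathrm{Adv}_L$ is the norm of the part of degree at most $L$ of
\[
\E_B\prod_{l=1}^m\big(1+\alpha H_B(x_l)+R_B(x_l)\big).
\]
Only terms with at most $L$ nonconstant factors contribute. Since $\norm{H_B}_2\le n^L$, the terms that contain $R_B$ have total norm at most $n^{O(L^2)}2^{-p}$. This is $o(1)$ if $c$ is small enough.

The other terms are indexed by a set $J\subseteq[m]$ and integers $i_l>t$ for $l\in J$, with $q=\sum_li_l\le L$. They are mutually orthogonal. Put $\xi=18Lk/n\le1/2$. By Lemma~\ref{lem:haar}, each term has squared norm at most
\[
\alpha^{2|J|}\norm{\E B^{\otimes q}}_F^2=\alpha^{2|J|}\,\E\ip{B,B'}^q\le\alpha^{2|J|}\xi^q.
\]
These bounds sum to at most $(1+2\alpha^2\xi^{t+1})^m$. Since $t+1\ge2\beta/\kappa$,
\[
m\alpha^2\xi^{t+1}\le n^{-\eta+o(1)}(18L)^{t+1},
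\]
which is $o(1)$ if $c$ is small enough.
\end{proof}

\subsection{The size of the perturbation}

\begin{theorem}\label{thm:tiny}
Fix an integer $r\ge3$ and $\eta\in(0,1/2)$. There is $c>0$ such that, for every large even $n$, there are $m=\lfloor n^{r/2-\eta}\rfloor$ unit vectors $a_i\in\R^n$ with the following property. For all points $x_i$ sufficiently close to the $a_i$, the relaxation of~\eqref{eq:program} with $y_i=x_i$, $\eps=0$, $k=n/2$ and degree $n^c$ has value at least $2^{-r}m$.
\end{theorem}

If the $x_i$ are Gaussian perturbations, then almost surely no subspace of dimension $n/2$ contains more than $n/2$ of them. The theorem thus exhibits a gap for the relaxation. It is not a lower bound for all algorithms.

\begin{proof}
Take a random $r$-XOR instance with $m$ constraints on $n/2$ Boolean variables $z$. By~\cite{Grigoriev,Schoenebeck}, with high probability it has a pseudo-expectation $\pE_{\mathrm{xor}}$ of degree $n^{\Omega(1)}$ that satisfies every constraint. Choose $L=n^{\Omega(1)}$ so that $2rL$ is at most this degree. If the exponent of $L$ is small enough, a union bound also shows that every set of $s\le2L$ constraints involves at least $s$ variables.

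Index the coordinates of $\R^n$ by literals, and let $A(z)$ be the diagonal projector onto the false literals. For each constraint $i$, pick one of its $2^{r-1}$ satisfying patterns, and let $w_i(z)$ indicate that pattern. We can pick it so that $\pE_{\mathrm{xor}}w_i(z)\ge2^{1-r}$. Let $a_i$ be a generic unit vector supported on the $r$ literals of the pattern. Then $w_i(z)A(z)a_i=0$ for all $z$. By Hall's theorem, any $2L$ of the $a_i$ are linearly independent.

For $|S|\le2L$, let $w_S=\prod_{i\in S}w_i$. Let $G_S(x)$ be the set of rank-$k$ projectors that annihilate $x_i$ for all $i\in S$. For $x$ near $a$, choose orthogonal matrices $R_S(x)$ that map the span of $\{a_i\}_{i\in S}$ onto the span of $\{x_i\}_{i\in S}$. By independence, we can take them continuous in $x$, with $R_S(a)=I$. We define two functionals, setting all $u_i=0$ and reducing by $w_i^2=w_i$.
\begin{itemize}
\item The first is $\pE^x[w_S\,p(A)]=\pE_{\mathrm{xor}}\big[w_S(z)\,p(R_SA(z)R_S^\top)\big]$.
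\item The second, $\E^x$, is a true expectation. Choose $S$ uniformly among the sets of size at most $L$, put $w=\mathbf 1_S$, and choose $A$ uniformly in $G_S(x)$.
\end{itemize}
Both vanish on $w_S\,p(A)$ whenever $p$ vanishes on $G_S(x)$. In particular, both satisfy the equations~\eqref{eq:program}. Their average has value at least $2^{-r}m$. It remains to show that it is nonnegative on squares.

Write a polynomial of degree at most $L$ as $p=\sum_Sw_Sp_S(A)$. Since $G_{S\cup S'}(x)\subseteq G_S(x)$, both $\pE^x[p^2]$ and $\E^x[p^2]$ depend only on the restrictions of the $p_S$ to the sets $G_S(x)$. Let $\mathcal F(x)$ be the finite-dimensional space of these tuples of restrictions.

The form $\E^x[p^2]$ is positive definite on $\mathcal F(x)$. Indeed, if it is zero, then $\sum_{S'\subseteq S}p_{S'}$ vanishes on $G_S(x)$ for every $|S|\le L$. By induction on $|S|$, each $p_S$ vanishes on $G_S(x)$. At $x=a$, the form $\pE^a[p^2]$ is positive semidefinite, because it equals $\pE_{\mathrm{xor}}$ applied to a square. So the average is positive definite at $x=a$.

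The rotations $R_S(x)$ carry a basis of $\mathcal F(a)$ to a basis of $\mathcal F(x)$. In these bases, the matrix of the averaged form is continuous in $x$. Hence it stays positive definite for $x$ near $a$.
\end{proof}

\end{document}
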